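# Gaussian Errors on Arbitrary Bounded Regressors: Small-Step Transient Analysis of the Sign Algorithm and Other Bounded Monotone Error Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract**—Analyses of adaptive filters with error nonlinearities commonly assume that the weight error has Gaussian projections. This paper proves a quantitative form of that assumption without any model for the regressors. The nonlinearity may be any bounded nondecreasing function, including the sign function. The regressors may be any noise-independent sequence with $\mu\|u_i\|^2\le\eta$, where $\mu$ is the step size and $\eta$ is below a constant that depends only on the nonlinearity and the noise. For iid noise in a class of analytic densities with exponential tails, every projection of the normalized weight error is, given the regressors, within $O(\eta^{1/2})$ of a Gaussian variable for $\exp(c/\eta)$ iterations. For Gaussian noise, the figures are $O(\eta^{1/4})$ and $\exp(c/\sqrt\eta)$. The constants do not depend on the filter length, the initial condition, or the conditioning of the data. Under symmetry and a weak excitation condition, the isotropic steady state predicted by independence theory follows. The horizon $\exp(c/\eta)$ is optimal up to the value of $c$: with logistic noise, a two-tap sign algorithm can drift after $\exp(C/\eta)$ iterations.

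**Index Terms**—Adaptive filter, concentration of measure, energy conservation, error nonlinearity, Gaussian assumption, sign algorithm, transient analysis.

## I. INTRODUCTION

This paper studies the assumption on which the theory of adaptive filters with error nonlinearities rests. Al-Naffouri and Sayed [1] obtained learning curves and steady-state formulas for general nonlinearities by supposing that, at every time $i$ and for every matrix $\Sigma$, the errors $u_i\tilde w_i$ and $u_i\Sigma\tilde w_i$ are jointly Gaussian. Here $u_i$ is the regressor and $\tilde w_i$ is the weight error. They called this assumption AG and motivated it by the length of the filter. They tested it on the sign algorithm, for which Masry and Bullo [2] had argued that it cannot hold exactly.

We ask whether the adaptation itself makes the errors nearly Gaussian, whatever the regressors are. The available techniques leave this question open.

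a) *Postulated Gaussianity* (e.g., [1], [3], [4]). The error, or its conditional law, is taken to be Gaussian. The learning curve and the mean-square deviation in [1] also require independent regressors.

b) *Energy arguments* (e.g., [5], [6]). These need few assumptions and bound time averages of the error. They do not give its distribution or the covariance of the weights.

c) *Small-step limits* (e.g., [7], [8]). Gaussian limits are known for a fixed length and a fixed ergodic input model. Recent work gives rates [9], [10]. These results use a model for the data and a stable mean field, and their constants depend on both.

d) *Long-filter limits* (e.g., [11]). Exact limiting learning curves are known for independent Gaussian regressors.

e) *Contractive couplings* (e.g., [12]). A Markov chain concentrates for a long time if two copies can be coupled so that they approach each other. For the sign algorithm, two arbitrarily close copies separate by a full step whenever their errors have opposite signs.

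f) *Online vector balancing* [13]. This is the closest result. Alweiss, Liu, and Sawhney proved dimension-free sub-Gaussian bounds, over an exponential horizon, for their self-balancing walk on arbitrary bounded vectors. In filtering language, that walk is the sign algorithm with uniform noise and zero initial error. Its mean update is exactly linear, and their proof depends on this.

### A. Approach of This Paper

We replace the nonlinearity by a complex-valued random function that has the same moments but depends holomorphically on the error. We call the resulting filter the *twin*. The twin is smooth and passive even when the original nonlinearity is discontinuous. The energy-conservation argument of [1] and [6] can therefore be applied to the difference of two of its trajectories, and it yields bounds free of the dimension. A step-by-step replacement carries these bounds back to the true filter.

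The results are as follows. They concern bounded nondecreasing nonlinearities, the noise classes of Section II, and small $\eta\ge\mu\sup_i\|u_i\|^2$.

1) Theorem 1 gives sub-Gaussian tails and a Gaussian approximation for every projection of the weight error, at every time up to a horizon exponential in a power of $1/\eta$. No independence, stationarity, or excitation of the regressors is needed.

2) Theorem 2 gives closed deterministic recursions for the mean and variance of the a priori error. They are accurate in a weighted time average over the same horizon.

3) Theorem 3 and Corollary 1 establish the steady-state formulas of [1], with error bounds, under symmetry and an excitation condition that allows exponentially poor conditioning. The corollary assumes regressors of constant norm.

4) Theorem 4 shows that, for the sign algorithm with logistic noise, the exponential limits on time and on conditioning are both necessary.

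Several ingredients have precedents. Representing complex weights by positive measures on a complexified space is an idea from physics [14], [15]. Our formula for the representation is the classical sweeping of a measure onto a lemniscate, which is related to the Markov–Krein transform [16]. Markov chains with complex transition weights are used for another purpose in [17]. The replacement scheme is Lindeberg's.

### B. Notation

Regressors $u_i$ and test directions $\theta$ are real row vectors, and other vectors are columns. We write $\jmath=\sqrt{-1}$, use $^*$ for conjugation, and write $\|Y\|_k$ for the $L^k$ norm of a random variable. For real random variables,

$$\operatorname{dist}(Y,Y')=\sup_H|EH(Y)-EH(Y')|,$$

where $H$ ranges over the $C^3$ functions whose first three derivatives are bounded by $1+|y|^3$. This distance controls convergence in law and the first four moments.

The positive constants $c,C$ may change from line to line. They depend only on the nonlinearity and the noise law.

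### C. Product Measures

Let $\omega$ have finitely many independent coordinates, each either standard exponential or uniform on $[0,2\pi]$. Both laws satisfy a Poincaré inequality, so the following hold with absolute constants [18].

1) *Variance.* For locally Lipschitz $G$,

$$\operatorname{Var}G(\omega)\le C\,E\|\nabla G\|^2. \tag{1}$$

2) *Tails.* If $G$ is real and Lipschitz, $\|\nabla G\|\le L_2$, and every partial derivative is bounded by $L_\infty$, then

$$\Pr(|G-EG|>t)\le 2\exp\big(-c\min\{t^2/L_2^2,\;t/L_\infty\}\big). \tag{2}$$

## II. ADAPTIVE ALGORITHMS WITH BOUNDED ERROR NONLINEARITY

The data satisfy $d(i)=u_iw^o+v(i)$ with $w^o\in\mathbb R^M$. Starting from a deterministic $w_0$, the filter computes

$$w_{i+1}=w_i+\mu u_i^Tf[e(i)],\qquad e(i)=d(i)-u_iw_i. \tag{3}$$

### A. Assumptions

**AF:** The function $f$ is nondecreasing and nonconstant, and $|f|\le1$.

**AR:** The regressors are deterministic, and $\mu\|u_i\|^2\le\eta$ for all $i$.

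After scaling, AF covers the sign, dead-zone, and saturation nonlinearities, and every monotone quantizer with finitely many levels. Random bounded regressors that are independent of the noise are covered by conditioning on them.

**AN:** The noise is iid, and its density $p$ is of one of two types.

*Type E.* For some $K\ge1$ and $0<r\le1$, the density extends holomorphically to a neighborhood of the strip $|\operatorname{Im}z|\le r$. For all real $t$ and complex $|z|\le r$,

$$p(t)\le K,\qquad |p(t+z)|\le Kp(t),\qquad \min\{\Pr(v\le t),\Pr(v>t)\}\le Kp(t). \tag{4}$$

*Type G.* The density is a finite mixture of zero-mean Gaussian densities.

Type E includes logistic noise, and Gaussian noise with added Laplacian impulses. Type G includes Gaussian and contaminated Gaussian noise. Set

$$\varepsilon=\eta^{1/2}\ \text{ for type E},\qquad \varepsilon=\eta^{1/4}\ \text{ for type G},\qquad T=\exp(c_0/\varepsilon^2).$$

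The constant $c_0$ is chosen last, and $\eta$ is assumed to be below a sufficiently small constant $\eta_0$.

Over $n$ iterations, we call a quantity *negligible* if it is at most $Cn^Ce^{-c/\varepsilon^2}$, with $c$ and $C$ independent of $c_0$. Only finitely many such bounds occur. Thus $c_0$ can be fixed so that, for $n\le T$, all of them are smaller than any required power of $\eta$.

Through Section V-A, we assume that (4) holds with a constant $K$ and with

$$c\varepsilon\le\sqrt\eta/r\le C\varepsilon.$$

This is automatic for type E. The Appendix reduces type G to this case.

### B. Error Measures

Let $\tilde w_i=w^o-w_i$, $X_i=\tilde w_i/\sqrt\mu$, and $a_i=\sqrt\mu\,u_i$. The a priori error is $x_i=e_a(i)=a_iX_i$, and (3) becomes

$$X_{i+1}=X_i-a_i^Tf(x_i+v(i)),\qquad \|a_i\|^2\le\eta. \tag{5}$$

Define

$$g(x)=Ef(x+v),\qquad q(x)=\operatorname{Var}f(x+v),$$

and put $m_i=Ex_i$, $\gamma_i=g'(m_i)$, and $q_i=q(m_i)$. The candidate covariance of $X_i$ is given by $P_0=0$ and

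$$P_{i+1}=A_iP_iA_i+q_ia_i^Ta_i,\qquad A_i=I-\gamma_ia_i^Ta_i. \tag{6}$$

### C. The Smoothed Nonlinearity

**Lemma 1 (Moments):** Fix a real $m$, and let $M_k(x)=E[f(x+v)-g(m)]^k$. Each $M_k$ extends holomorphically to the disc of radius $r$ about $m$, and on that disc

$$|M_k'(x)|\le Kk2^{k-1}g'(m). \tag{7}$$

Moreover, $q(m)\le2Kg'(m)$.

*Proof:* The function $h=(f-g(m))^k$ has a Stieltjes measure satisfying $|dh|\le k2^{k-1}df$. Differentiating $M_k(x)=h(-\infty)+\int\Pr(x+v\ge t)\,dh(t)$ gives

$$M_k'(x)=\int p(t-x)\,dh(t).$$

In particular, $g'(m)=\int p(t-m)\,df(t)$. The extension and (7) now follow from (4). If $t_0$ is the median of $v$, then

$$E|f(m+v)-f(m+t_0)|=\int\min\{\Pr(v\le t-m),\Pr(v>t-m)\}\,df(t)\le Kg'(m).$$

The variable inside the expectation is at most 2, which gives the bound on $q$. ∎

Condition (4) forces $p>0$. With Cauchy's estimate, we obtain on the real line

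$$0<g'\le2K,\qquad q\le2Kg',\qquad |q'|\le Cg',\qquad |g''|\le Cg'/r. \tag{8}$$

For complex $|x-m|\le r$, (7) and the Schwarz lemma give

$$|g'(x)|\le Kg'(m),\qquad |g'(x)-g'(m)|\le2Kg'(m)|x-m|/r. \tag{9}$$

For real $x$ in this disc, exchanging $x$ and $m$ also gives $g'(x)\ge g'(m)/K$.

## III. THE COMPLEX TWIN

### A. Constructing One Step

Fix a real *center* $m$. The *dither* is a pair $\omega=(t,\phi)$ of independent variables, with $t$ standard exponential and $\phi$ uniform on $[0,2\pi]$. Define

$$\pi_m=\frac{g'(m)}{2K},\qquad \rho=\min\{(t+\log\pi_m)_+,1\}^2.$$

Then $\Pr(\rho>0)=\pi_m$ and $\Pr(\rho=1)=\pi_m/e$. Hence $\pi_m/e\le E\rho^k\le\pi_m$ for all $k\ge1$. The factor $\rho$ makes the dither rare where the restoring slope $g'$ is weak.

Let $b_0=1$ and $b_k(x)=M_k(x)/E\rho^k$. We have $M_1(m)=0$, and $|M_k(m)|\le2^{k-2}q(m)$ for $k\ge2$. Lemma 1 therefore gives

$$|b_k(x)|,\ |b_k'(x)|\le A^k\qquad(|x-m|\le r),\qquad A=4eK^2.$$

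For a large constant $R$, consider the equation

$$z=\zeta\exp\Big(\sum_{k\ge1}\frac{b_k(x)}{kz^k}\Big),\qquad |\zeta|>R/2. \tag{10}$$

On the disc $|z-\zeta|\le|\zeta|/2$, the right-hand side lies within $8A$ of $\zeta$, and its $z$-derivative is at most $16A/|\zeta|$. It is thus a contraction. Its fixed point is holomorphic in $(x,\zeta)$, being a locally uniform limit of the iterates.

Let $\Psi(x,\phi)$ be the fixed point for $\zeta=Re^{\jmath\phi}$. As $\phi$ varies, it traces a curve that stays within $8A$ of the circle of radius $R$ and winds once around the origin. With $S(z)=\sum_{k\ge0}b_kz^{-k}$, implicit differentiation gives

$$\partial_\phi\Psi=\frac{\jmath\Psi}{S(\Psi)},\qquad \partial_x\Psi=\frac1{S(\Psi)}\sum_{k\ge1}\frac{b_k'}{k\Psi^{k-1}}=b_1'(x)+O(A^2/R). \tag{11}$$

Here $S(\Psi)=1+O(A/R)$, so $|\Psi|$ and $|\partial_\phi\Psi|$ are at most $2R$.

Put $\beta=b_1'(m)\in[2K,2eK]$ and $r_1=r/(4A)$. The Schwarz lemma gives $|b_1'(x)-\beta|\le1/2$ for $|x-m|\le r_1$. For large $R$, it follows that $|\partial_x\Psi-\beta|\le\beta/2$ on this disc.

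Let $\Pi$ be the projection of $\mathbb C$ onto the disc $|x-m|\le r_1$. The twin nonlinearity is

$$\psi(x,\omega)=g(m)+\rho\,\Psi(\Pi x,\phi)+\beta(x-\Pi x). \tag{12}$$

Inside the disc, it is holomorphic in $x$ and bounded by $3R$.

**Lemma 2 (Twin Nonlinearity):** For real $x$ with $|x-m|\le r_1$, and for $H$ holomorphic on $\{|\sigma|<4R\}$,

$$EH(f(x+v))=EH(\psi(x,\omega)),\qquad E|H(f(x+v))|^2\le E|H(\psi(x,\omega))|^2. \tag{13}$$

For all complex $x,x'$, with $\delta=x-x'$ and $\Delta=\psi(x,\omega)-\psi(x',\omega)$,

$$\operatorname{Re}(\delta^*\Delta)\ge c\big(\rho|\delta|^2+|\Delta|^2\big). \tag{14}$$

For two dithers $\omega,\omega'$ with factors $\rho,\rho'$,

$$|\psi(x,\omega)-\psi(x,\omega')|\le C\max\{\rho,\rho'\}^{1/2}\,\|\omega-\omega'\|. \tag{15}$$

*Proof:* The first identity in (11) turns the average over $\phi$ into a contour integral:

$$E\Psi^k=\frac1{2\pi\jmath}\oint z^{k-1}S(z)\,dz=b_k(x).$$

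Thus $E(\rho\Psi)^k=M_k(x)$ for every $k$. Expanding $G(z)=H(g(m)+z)$ in a power series proves the equality in (13). Call the common mean $b$.

Apply Cauchy's formula for the derivative of $G-b$ on the same curve. It gives

$$\sup_{[-2,2]}|G'|\le(8/R)\,E|G(\Psi)-b|.$$

By (8) and (9), $q(x)\le4K^3\pi_m$. Hence, for large $R$,

$$\operatorname{Var}H(f(x+v))\le q(x)\sup_{[-2,2]}|G'|^2\le\frac{\pi_m}{e}E|G(\Psi)-b|^2\le E|G(\rho\Psi)-b|^2.$$

Adding $|b|^2$ proves the inequality in (13).

For (14), put $\delta_1=\Pi x-\Pi x'$ and $\delta_2=\delta-\delta_1$. Projection onto a convex set gives $\operatorname{Re}(\delta_1^*\delta_2)\ge0$. Also,

$$\Delta=\beta[\rho(\delta_1+\delta_3)+\delta_2]\qquad\text{with }|\delta_3|\le|\delta_1|/2.$$

Therefore

$$\beta^{-1}\operatorname{Re}(\delta^*\Delta)\ge\tfrac\rho2|\delta_1|^2+|\delta_2|^2-\tfrac\rho2|\delta_1||\delta_2|\ge\tfrac14\big(\rho|\delta_1|^2+|\delta_2|^2\big),$$

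which implies (14). Finally, (15) holds because $\sqrt\rho$ is 1-Lipschitz in $t$, while $\Psi$ and $\partial_\phi\Psi$ are bounded. ∎

### B. Energy Relation for Differences

Using independent dithers $\omega_i$, define the twin filter by

$$W_{i+1}=W_i-a_i^T\psi_i(a_iW_i,\omega_i),\qquad W_0=X_0. \tag{16}$$

Here $\psi_i$ has the recursively defined center $\hat m_i=E\,a_iW_i$. The centers are real, because $\Psi(x,\phi)^*=\Psi(x^*,-\phi)$ makes the law of $W_i$ invariant under conjugation. Once the centers are fixed, the twin may be started from any state at any time.

Consider two trajectories with dithers $\omega$ and $\omega'$. Let $D_i$ be the difference of their states and $\Delta_i$ the difference of their values of $\psi_i$. Energy conservation reads

$$\|D_{i+1}\|^2=\|D_i\|^2-2\operatorname{Re}\big((a_iD_i)^*\Delta_i\big)+\|a_i\|^2|\Delta_i|^2.$$

Split $\Delta_i$ into a change of $x$, made at the dither with the larger $\rho$, and a change of dither. Apply (14) to the first part and (15) to the second. Young's inequality then gives, for small $\eta$,

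$$\|D_{i+1}\|^2+c\rho_i|a_iD_i|^2+c|\Delta_i|^2\le\|D_i\|^2+C\|\omega_i-\omega_i'\|^2. \tag{17}$$

Thus the twin is nonexpansive in its initial state and $C$-Lipschitz in the entire dither sequence. It is $C\sqrt\eta$-Lipschitz in any single dither, since that dither enters through $a_i^T$ and the later steps are nonexpansive. Applying (2) to real and imaginary parts gives the following statement.

**Lemma 3 (Concentration of the Twin):** Start the twin from any deterministic state at any time. For every later time $j$ and every unit $\theta$, the variable $Y=\theta(W_j-EW_j)$ satisfies

$$\Pr(|Y|>t)\le4e^{-c\min\{t^2,\,t/\sqrt\eta\}},\qquad \|Y\|_l\le C\sqrt l\quad(1\le l\le1/\eta). \tag{18}$$

### C. Returning to the True Filter

Keep the centers defined by (16), and fix a real initial state $X_0'$ with $\|X_0'-X_0\|\le1$. A sequence of steps $\sigma\in\mathbb C^n$ determines the deviations

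$$y_j=a_j\Big(X_0'-\sum_{i<j}a_i^T\sigma_i\Big)-\hat m_j.$$

Let $\Omega$ be the open set on which $|\sigma_j|<4R$ and $|y_j|<r_1$ for all $j<n$. The true filter takes the steps $\sigma_i=f[e(i)]$, and the twin takes the steps $\sigma_i=\psi_i$. Write $E$ and $\hat E$ for the corresponding expectations.

**Lemma 4 (Transfer):** There is a constant $c_1$ such that the following holds with $k=\lfloor c_1/\varepsilon^2\rfloor$ and $n\le2^{k/4}$. Each filter lies in $\Omega$ with probability at least $1-2^{-k}$. If $F$ is holomorphic on $\Omega$ and $|F|\le B$, then

$$\big|E[F1_\Omega]-\hat E[F1_\Omega]\big|\le2nB2^{-k},\qquad E[|F|^21_\Omega]\le\hat E[|F|^21_\Omega]+nB^22^{-k}. \tag{19}$$

*Proof:* Let *hybrid $s$* take true steps before time $s$ and twin steps from time $s$ onward.

1) *Replacing one step.* Fix a real state at time $s$ and all dithers after time $s$. Regard the later steps and deviations as functions of $\sigma_s$. By (17), each deviation is $\eta$-Lipschitz in $\sigma_s$. We may assume $4R\eta\le r_1/8$.

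Let $\mathcal A$ be the event that $\max_{j\ge s}|y_j|\le3r_1/4$ when $\sigma_s=0$. This event involves neither $v(s)$ nor $\omega_s$. On $\mathcal A$, the deviations stay inside their discs for all $|\sigma_s|<4R$. All later steps and deviations are then holomorphic in $\sigma_s$, so (13) applies to holomorphic functions of them. Moreover, $\mathcal A$ holds whenever the twin continuation from time $s$ has $\max_{j\ge s}|y_j|\le r_1/2$.

2) *Confining the hybrids.* For the twin started from a real state $w$ at time $s$, put

$$V_s(w)=\sum_{j=s}^{n-1}\hat E|y_j|^{2k}.$$

Call $w$ *good* at time $s$ if $V_s(w)\le L$, where $L=(r_1/4)^{2k}$. From a good state, $|y_s|\le r_1/4$ and $|\hat Ey_j|\le r_1/4$ for all $j\ge s$. Hence (18) gives

$$\Pr\Big(\max_{j\ge s}|y_j|>r_1/2\Big)\le4ne^{-c_2/\varepsilon^2}, \tag{20}$$

where $c_2$ does not depend on $c_1$.

For small $c_1$, (18) also gives $\|y_j-\hat Ey_j\|_{4k}\le r_1/16$. From a good state we thus have $\|y_j\|_{4k}\le r_1$, even if step $s$ is replaced by a true step.

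On $\mathcal A$, apply the inequality in (13) to $H=y_j^k$. On its complement, use Cauchy–Schwarz and (20). For good $w$, this yields

$$E[V_{s+1}(X_{s+1})\mid X_s=w]\le V_s(w)+nr_1^{2k}\big(4ne^{-c_2/\varepsilon^2}\big)^{1/2}\le V_s(w)+4^{-k}L,$$

provided $c_1$ is small compared with $c_2$. The same choice makes (20) at most $4^{-k}$.

At time zero, nonexpansiveness gives $|\hat Ey_j|\le\sqrt\eta\le r_1/16$. Hence $V_0(X_0')\le n4^{-k}L$. Stop the true filter at its first state that is not good. Since $V_s\ge0$, Markov's inequality shows that it stops before time $n$ with probability at most $2n4^{-k}$. Combining this with (20), every hybrid satisfies

$$\Pr\Big(\max_j|y_j|>r_1/2\Big)\le3n4^{-k}\le2^{-k}.$$

3) *Telescoping.* Compare hybrids $s$ and $s+1$. On $\mathcal A$, the function $F1_\Omega$ is holomorphic in $\sigma_s$ (it is identically zero if an earlier deviation left its disc). Thus (13) applies. By step 2, the complement of $\mathcal A$ has probability at most $2^{-k}$. Summing over $s$ proves (19). ∎

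We take $c_0$ small enough that $T+1\le2^{k/4}$.

## IV. DYNAMICAL BEHAVIOR OF THE WEIGHT ERROR

Fix $n\le T$ and a unit vector $\theta$, and take $X_0'=X_0$.

### A. Size of the Fluctuations

The regressor at time $n$ affects neither $X_n$ nor $W_n$. We may therefore set it equal to $\sqrt\eta\,\theta$ and apply Lemma 4 to $n+1$ steps. Then

$$Y=\theta(X_n-EW_n)=y_n/\sqrt\eta,$$

and $|Y|\le C/\varepsilon$ on $\Omega$. Taking $F=Y^l$ in (19) and using (18), we get for $1\le l\le k$

$$E[Y^{2l}1_\Omega]\le(Cl)^l+2^{-3k/4}(Ck)^l\le(C'l)^l.$$

The last step uses $(k/4)^l\le l^le^{k/4}$.

Markov's inequality with $l=\lfloor ct^2\rfloor$ now gives $\Pr(|Y|>t)\le Ce^{-ct^2}$ for $t\le1/\varepsilon$. Since $|f|\le1$ and $E|\psi_i|\le C$, we always have $|Y|\le Cn$. The complement of $\Omega$ therefore contributes negligibly to the sixth moment, and $EY^6\le C$.

In particular, $|EY|\le C$. Both bounds thus remain valid when $Y$ is centered at its own mean. Choosing $\theta$ along the actual regressor at each time also gives

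$$|m_i-\hat m_i|\le C\sqrt\eta,\qquad \|x_i-m_i\|_6\le C\sqrt\eta. \tag{21}$$

By Lemma 4, $\Pr(|x_i-m_i|>r)$ is negligible.

### B. Separating the Two Terms

Define

$$\xi_i=f[e(i)]-g(x_i),\qquad N_i(x)=g(x)-g(m_i)-\gamma_i(x-m_i).$$

The $\xi_i$ are martingale differences with conditional variances $q(x_i)$. Subtracting means in (5) and iterating gives

$$\theta(X_n-EX_n)=-\sum_{i<n}\lambda_i\xi_i-(F-EF),\qquad F=\sum_{i<n}\lambda_iN_i(x_i). \tag{22}$$

The coefficients are deterministic: $\lambda_i=\theta_{i+1}a_i^T$, where $\theta_n=\theta$ and $\theta_i=\theta_{i+1}A_i$. Since

$$\|\theta_i\|^2=\|\theta_{i+1}\|^2-\gamma_i(2-\gamma_i\|a_i\|^2)\lambda_i^2,$$

we have

$$|\lambda_i|\le\sqrt\eta,\qquad \sum\gamma_i\lambda_i^2\le1,\qquad \theta P_n\theta^T=\sum q_i\lambda_i^2\le2K. \tag{23}$$

### C. Evaluating the Nonlinear Term

Bounding $F$ term by term would bring in $\sum\gamma_i|\lambda_i|$, which (23) does not control. We use the twin instead.

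Let $z_i=\Pi_i(a_iW_i)$ and $\hat F=\sum\lambda_iN_i(z_i)$. By (18) and (21), $E|z_i-m_i|^2\le C\eta$. By (9), $E\rho_i$ is comparable to $\gamma_i$, and

$$|N_i(z_i)|\le C\gamma_i|z_i-m_i|,\qquad |N_i'(z_i)|\le C\gamma_i|z_i-m_i|/r.$$

Write

$$\hat F=\sum\lambda_i\Big(1-\frac{\rho_i}{E\rho_i}\Big)N_i(z_i)+G,\qquad G=\sum\lambda_i\frac{\rho_i}{E\rho_i}N_i(z_i).$$

The factor $\rho_i$ is independent of the past, so the first sum is a martingale. Its variance is at most $C\eta\sum\gamma_i\lambda_i^2\le C\eta$.

For $G$, consider an infinitesimal change $d\omega$ of the dithers. Summing (17) gives $\sum\rho_i|dz_i|^2\le C\|d\omega\|^2$. Also, $|d\rho_i|\le2\sqrt{\rho_i}\,|dt_i|$. Hence, almost everywhere,

$$|dG|\le C\sum|\lambda_i||z_i-m_i|\Big(\frac{\rho_i|dz_i|}{r}+\sqrt{\rho_i}\,|dt_i|\Big)\le\frac Cr\Big(\sum\lambda_i^2\rho_i|z_i-m_i|^2\Big)^{1/2}\|d\omega\|.$$

By (1) and (23), $\operatorname{Var}G\le C\eta/r^2$. Thus $\operatorname{Var}\hat F\le C\varepsilon^2$.

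On $\Omega$, $F$ and $\hat F$ are the same holomorphic function of the steps, and it is bounded by $Cn$. Apply the second inequality in (19) to this function minus the constant $E\hat F$. The true $F$ is always at most $Cn^2$ in modulus, so the complement of $\Omega$ contributes negligibly. We conclude that

$$\operatorname{Var}F\le C\varepsilon^2. \tag{24}$$

### D. Evaluating the Martingale Term

Let $S_j=-\sum_{i<j}\lambda_i\xi_i$. By (8), (9), and (21),

$$\|q(x_i)-q_i\|_3\le C\gamma_i\sqrt\eta+\text{negligible}. \tag{25}$$

The predictable quadratic variation $\sum\lambda_i^2q(x_i)$ is therefore bounded in $L^3$. The increments are bounded as well, so the Burkholder–Rosenthal inequality [19] gives $\|S_j\|_6\le C$.

Replace the increments one at a time, starting with the last, by independent $\mathcal N(0,\lambda_i^2q_i)$ variables. Let $H$ be a test function in the definition of dist. Taylor's formula bounds the change in $EH$ at step $i$ by

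$$C\,E\Big[(1+|S_i|^3)\Big(\lambda_i^2|q(x_i)-q_i|+|\lambda_i|^3\big(q(x_i)+q_i\big)\Big)\Big].$$

By Cauchy–Schwarz, (23), and (25), these errors sum to at most $C\sqrt\eta$. Restoring the term $F-EF$ in (22) costs at most $C\varepsilon$, by (24) and the sixth-moment bounds. This completes the proof of the main result.

**Theorem 1 (Gaussian Errors on Arbitrary Regressors):** Assume AF, AR, and AN. There are constants $\eta_0,c_0,c,C>0$, depending only on $f$ and the noise law, such that the following holds for $\eta\le\eta_0$. For every filter length, every initial condition, every unit vector $\theta$, and every $n\le\exp(c_0/\varepsilon^2)$, the variable

$$Y=\theta(\tilde w_n-E\tilde w_n)/\sqrt\mu$$

satisfies

$$\Pr(|Y|>t)\le Ce^{-ct^2}\quad(0\le t\le1/\varepsilon),\qquad \operatorname{dist}\big(Y,\mathcal N(0,\theta P_n\theta^T)\big)\le C\varepsilon, \tag{26}$$

where $P_n$ is given by (6). In particular, in spectral norm,

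$$\|\operatorname{Cov}(\tilde w_n)-\mu P_n\|\le C\mu\varepsilon.$$

*Remarks:*

1) Every linear combination of $u_n\tilde w_n$ and $u_n\Sigma\tilde w_n$ is a multiple of some $\theta\tilde w_n$. Thus (26) is a quantitative form of AG, conditional on the regressors and with the mean retained.

2) Some such qualification is unavoidable. At time zero, $e_a(0)=u_0\tilde w_0$ inherits whatever law the regressor has.

3) The small parameter is $\eta$, which plays the role of $\mu\operatorname{Tr}(R)$ in [1]. For type E noise, a run of $n$ iterations requires only $\eta\le c/\log n$.

### E. Constructing the Learning Curve

Recursion (6) uses the true means $m_i$. To close it, define

$$\bar X_{i+1}=\bar X_i-a_i^Tg(\bar m_i),\qquad \bar m_i=a_i\bar X_i,\qquad \bar X_0=X_0. \tag{27}$$

Let $\bar P_i$ solve (6) with $\bar\gamma_i=g'(\bar m_i)$ and $\bar q_i=q(\bar m_i)$.

1) *The mean.* Put $D_i=EX_i-\bar X_i$, $\delta_i=m_i-\bar m_i$, and $\Gamma_i=g(m_i)-g(\bar m_i)$. Then

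$$\|D_{i+1}\|^2=\|D_i\|^2-2\delta_i(\Gamma_i+EN_i)+\|a_i\|^2(\Gamma_i+EN_i)^2,$$

where $N_i=N_i(x_i)$. By (8), (9), and (21),

$$\Gamma_i^2\le2K\delta_i\Gamma_i,\qquad K|\Gamma_i|\ge\max\{\gamma_i,\bar\gamma_i\}\min\{|\delta_i|,r\},\qquad |EN_i|\le C\gamma_i\eta/r+\text{negligible}.$$

If $|\delta_i|$ exceeds a large constant multiple of $\eta/r$, the term $C\gamma_i\eta/r$ is at most $|\Gamma_i|/4$. Otherwise, its product with $|\delta_i|$ is at most $C\eta^2/r^2$. Since $|\delta_i|\le2n$, in both cases

$$|\delta_iEN_i|\le\tfrac14\delta_i\Gamma_i+C\eta^2/r^2.$$

Summing the energy identity gives

$$\frac1n\sum_{i<n}\delta_i\Gamma_i\le C\eta^2/r^2. \tag{28}$$

It follows that the time average of $\bar\gamma_i\min\{\delta_i^2,\eta\}$ is at most $C\eta\varepsilon^2$, and that of $|\Gamma_i|$ is at most $C\eta/r$.

2) *The variance.* Realize $P_i$ as the covariance of

$$Z_{i+1}=A_iZ_i-a_i^T\sqrt{q_i}\,\nu_i,\qquad Z_0=0,$$

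with iid standard Gaussian $\nu_i$. Define $\bar Z_i$ from the barred coefficients and the same $\nu_i$. Both covariances are at most $2KI$, by (23).

Put $d_i=a_i(Z_i-\bar Z_i)$ and $\gamma_i^+=\max\{\gamma_i,\bar\gamma_i\}$. The difference of the two steps is a sum of three terms: $\gamma_i^+d_i$, a term of mean square at most $C\eta(\gamma_i-\bar\gamma_i)^2$, and $(\sqrt{q_i}-\sqrt{\bar q_i})\nu_i$. The energy identity and Young's inequality give

$$\sum\gamma_i^+Ed_i^2\le C\eta\sum\Big[\frac{(\gamma_i-\bar\gamma_i)^2}{\gamma_i^+}+|q_i-\bar q_i|\Big]\le\frac{C\eta}{r}\sum|\Gamma_i|\le Cn\eta\varepsilon^2.$$

The middle step uses $|\gamma_i-\bar\gamma_i|\le\gamma_i^+$ and the integrated forms of the last two bounds in (8).

Finally, $|a_i(P_i-\bar P_i)a_i^T|\le C\sqrt\eta\,\|d_i\|_2$. Theorem 1 and Cauchy–Schwarz now yield the following result.

**Theorem 2 (Learning Curve):** In the setting of Theorem 1,

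$$\frac1n\sum_{i<n}g'(\bar m_i)\left[\min\Big\{\frac{|Ee_a(i)-\bar m_i|}{\sqrt\eta},1\Big\}+\frac{|\operatorname{Var}e_a(i)-\mu u_i\bar P_iu_i^T|}{\eta}\right]\le C\varepsilon.$$

The weight $g'(\bar m_i)$ is bounded below whenever the predicted error lies in a fixed bounded range.

## V. STEADY-STATE ANALYSIS

We now add two assumptions.

**AS:** The function $f$ is odd, and the density $p$ is even.

**AP:** For some integer $N\ge1$ and some $0<\alpha\le1$, every window of $N$ consecutive times in the interval under study satisfies $\mu\sum u_i^Tu_i\succeq\alpha I$.

Define the excitation time and the predicted variance by

$$\tau=\frac N\alpha,\qquad \Lambda=\frac{Ef^2(v)}{2g'(0)}.$$

Since $\alpha\le N\eta$, we have $\tau\ge1/\eta\ge1/\varepsilon^2$.

### A. Forgetting the Initial Condition

Suppose that $D_{i+1}=D_i-a_i^T\Delta_i$ and that

$$E\|D_{i+1}\|^2+cE|a_iD_i|^2+cE|\Delta_i|^2\le E\|D_i\|^2. \tag{29}$$

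On a window starting at $j$, AP gives

$$\alpha\|D_j\|^2\le\sum|a_iD_j|^2\le2\sum|a_iD_i|^2+2N^2\sum|\Delta_i|^2.$$

Each window therefore multiplies $E\|D\|^2$ by at most $1-c\alpha/N^2$. After $n_1=\lceil C\tau^4\rceil$ iterations, the total factor is at most $e^{-2/\varepsilon^2}$.

Let $J=\lfloor\|X_0\|\rfloor+1$, and suppose that $(J+1)n_1\le n\le T$. Consider the initial states $X_0^{(l)}=lX_0/J$ for $0\le l\le J$. We claim that, for a single negligible number $\nu$, the true filter started from $X_0^{(l)}$ satisfies

$$\|EX_i\|\le l\nu\qquad(ln_1\le i\le n). \tag{30}$$

For $l=0$, this follows from AS. Assume it for $l$, and build the twin with the centers that belong to $X_0^{(l)}$. Run this twin from both $X_0^{(l)}$ and $X_0^{(l+1)}$, using the same dithers.

For either initial state, the true and twin means agree up to a negligible amount. This follows from the first inequality in (19), applied to $F=\theta\sum_{j<i}a_j^T\sigma_j$. The complement of $\Omega$ is handled by Cauchy–Schwarz, since $\|F\|_2\le Cn$ under both laws.

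By the induction hypothesis, it follows that $|\hat m_i|\le1$ for $i\ge ln_1$. Hence $E\rho_i\ge c$ at those times. Since $\rho_i$ is independent of the past, (17) implies (29) for the difference of the two twin runs. Their distance is at most 1 at time $ln_1$, so their means differ negligibly from time $(l+1)n_1$ onward. This proves (30).

For $i\ge Jn_1$, the coefficients $\gamma_i$ and $q_i$ thus differ negligibly from $g'(0)$ and $q(0)=Ef^2(v)$. For any scalar $s$, (6) can be written as

$$P_{i+1}-sI=A_i(P_i-sI)A_i+\big[q_i-s\gamma_i(2-\gamma_i\|a_i\|^2)\big]a_i^Ta_i.$$

The bracket is nonpositive for $s=\Lambda+C\eta$ and nonnegative for $s=\Lambda-C\eta$. The recursion $D_{i+1}=A_iD_i$ satisfies (29), so the contribution of $P_{Jn_1}-sI$ is negligible at time $n$. Hence $\|P_n-\Lambda I\|\le C\eta$. Theorem 1 now gives

$$\operatorname{dist}\big(\theta\tilde w_n/\sqrt\mu,\ \mathcal N(0,\Lambda)\big)\le C\varepsilon\qquad\text{for every unit }\theta. \tag{31}$$

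### B. Mean-Square Deviation

To pass beyond the horizon, suppose that AP holds at all times and that $\tau\le T^{1/30}$. We first need a crude bound on $\|X_n\|$. From (5),

$$E[\|X_{i+1}\|^2\mid X_i]\le\|X_i\|^2-2x_ig(x_i)+\eta,\qquad xg(x)\ge g(1)(|x|-1)_+. \tag{32}$$

The window starting at $j$ contains an index $i$, determined by $X_j$, with $|a_iX_j|\ge\|X_j\|/\sqrt\tau$. Also, $|x_i-a_iX_j|\le N$. By (32) and Jensen's inequality,

$$E[\|X_{j+N}\|\mid X_j]\le\|X_j\|-c/\sqrt\tau\qquad\text{whenever }\|X_j\|\ge C\tau^{3/2}.$$

The norm changes by at most $\tau$ in one window. Take $\lambda=c'\tau^{-5/2}$ with $c'$ small, and expand the exponential to second order. This gives

$$Ee^{\lambda\|X_{j+N}\|}\le(1-c\tau^{-3})Ee^{\lambda\|X_j\|}+C.$$

Thus $E\|X_n\|^8\le C\tau^{23}$ for all large $n$.

Now condition on the state at time $n-\lfloor T\rfloor$. If its norm is at most $\sqrt T$, Section V-A applies to the remaining iterations. By Markov's inequality and Cauchy–Schwarz, the other case contributes at most $C\tau^{23}/T^2\le C\varepsilon$ to the distance in (31). We have proved the following.

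**Theorem 3 (Steady State):** In the setting of Theorem 1, assume also AS. Then (31) holds in each of the following cases.

1) AP holds up to time $n$, and $C\tau^4(1+\|\tilde w_0\|/\sqrt\mu)\le n\le T$.

2) AP holds at all times with $\tau\le T^{1/30}$, and $n$ is sufficiently large.

In both cases,

$$\|E\tilde w_n\tilde w_n^T-\mu\Lambda I\|\le C\mu\varepsilon.$$

Consequently,

$$E\|\tilde w_n\|^2=\mu M\Lambda(1+O(\varepsilon)),\qquad Ee_a^2(n)=\mu\|u_n\|^2\Lambda(1+O(\varepsilon)).$$

In [1], the corresponding isotropy is derived from the independence assumption. Here it holds for every regressor sequence that satisfies the hypotheses, and the error bound does not involve $\tau$.

### C. Excess Mean-Square Error

Suppose that case 2) holds and that $\mu\|u_i\|^2=\eta$ for all $i$, as for a delay line with binary input. Put $Q(x)=Ef^2(x+v)$. For $x\sim\mathcal N(0,\zeta)$, the functions introduced in [1] are

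$$h_G(\zeta)=E[xg(x)]/\zeta,\qquad h_U(\zeta)=EQ(x).$$

Let $\zeta$ be any limit point of $n^{-1}\sum_{i<n}Ex_i^2$. Theorem 3 gives $\zeta=\eta(\Lambda+O(\varepsilon))$. Therefore (31) gives $\operatorname{dist}(x_i/\sqrt\eta,\mathcal N(0,\zeta/\eta))\le C\varepsilon$ for large $i$.

The functions $g$ and $Q$ have bounded derivatives of every order. This follows from Cauchy's estimate for type E and from differentiating the density for type G. Both $Q$ and $G(x)=xg(x)-g'(0)x^2$ are even, and $G$ vanishes to fourth order at zero. Hence

$$\eta^{-2}G(\sqrt\eta\,y)\qquad\text{and}\qquad\eta^{-1}Q(\sqrt\eta\,y)$$

are bounded multiples of admissible test functions. Along the subsequence defining $\zeta$, the time averages of $E[x_ig(x_i)]$ and $EQ(x_i)$ are therefore eventually

$$\zeta h_G(\zeta)+O(\eta^2\varepsilon)\qquad\text{and}\qquad h_U(\zeta)+O(\eta\varepsilon).$$

Since $E\|X_n\|^2$ is bounded, energy conservation makes the time average of $2E[x_ig(x_i)]-\eta EQ(x_i)$ tend to zero. This gives the following statement.

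**Corollary 1 (Fixed-Point Formula):** In case 2) of Theorem 3, suppose that $\mu\|u_i\|^2=\eta$ for all $i$. Then every limit point $\zeta$ of the time-averaged excess mean-square error satisfies

$$\zeta=\frac\eta2\,\frac{h_U(\zeta)}{h_G(\zeta)}\,\big(1+O(\eta\varepsilon)\big).$$

This is the fixed-point equation of [1, Corollary 2], with relative error $o(\eta)$. That equation thus gives the correct first correction to the linearized value $\eta\Lambda$, however strongly the regressors are correlated within the limits of AP.

## VI. SHARPNESS OF THE HORIZON

Take $f=\operatorname{sign}$ and logistic noise, $\Pr(v\le t)=1/(1+e^{-t})$. Let $M=2$, $\tilde w_0=0$, and $0<\eta\le1$. Put $h=\eta/3$, and let $0<\kappa\le\sqrt h$. Drive the delay line $u_i=[u(i)\ \ u(i-1)]$ with a step plus a faint tone:

$$\sqrt{2\mu}\,u(i)=\sqrt h\,1_{\{i\ge0\}}+(-1)^i\kappa,\qquad i\ge-1.$$

In the orthonormal basis $(1,\pm1)/\sqrt2$,

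$$a_0=\big(\sqrt h/2,\ \sqrt h/2+\kappa\big),\qquad a_i=\big(\sqrt h,\ (-1)^i\kappa\big)\quad(i\ge1).$$

Thus AR holds, and AP holds with $N=3$ and $\tau=3/(2\kappa^2)$.

Write $X_i=(U_i,Y_i)^T$ and $\sigma_i=\operatorname{sign}e(i)$. By symmetry, $EY_i=0$, and $E|Y_i|$ is unchanged if we condition on $\sigma_0=1$. We do so from now on. Then $U_i=\sqrt h\,(k_i-\tfrac12)$, where $k_1=0$ and

$$k_{i+1}=k_i-\sigma_i,\qquad Y_{i+1}=Y_i+\kappa(-1)^{k_i}\sigma_i.$$

Let $p_k=e^{-hk^2/2}$. The conditional probability that $\sigma_i=1$ is the logistic distribution function at $h(k_i-\frac12)+(-1)^i\kappa Y_i$. When $k_i=k$, it lies within $\kappa|Y_i|/4$ of $p_{k-1}/(p_{k-1}+p_k)$.

The first coordinate sustains a weak oscillation of period two, and the second coordinate integrates it. To quantify this, define

$$\vartheta=\frac{\sum_k(-1)^kp_k}{\sum_kp_k}=\frac{\sum_le^{-\pi^2(2l+1)^2/(2h)}}{\sum_le^{-2\pi^2l^2/h}}\ge e^{-\pi^2/(2h)}.$$

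The sums run over $\mathbb Z$, and the second equality is Poisson summation.

Put $s_k=p_k((-1)^k-\vartheta)$, so that $\sum s_k=0$. Define $\chi$ by $\chi(0)=0$ and

$$p_k[\chi(k+1)-\chi(k)]=s_k+2\sum_{j<k}s_j=-s_k-2\sum_{j>k}s_j.$$

Since $p_{|k|+j}\le p_kp_j$ for $j\ge0$, the increments of $\chi$ are at most $4\sum_{j\ge0}p_j\le C/\sqrt h$ in modulus. Direct substitution gives

$$p_{k-1}\big[(-1)^k+\chi(k-1)-\chi(k)\big]+p_k\big[-(-1)^k+\chi(k+1)-\chi(k)\big]=-\vartheta(p_{k-1}+p_k).$$

It follows that

$$E\big[(Y_{i+1}-Y_i)/\kappa+\chi(k_{i+1})-\chi(k_i)\big]\le-\vartheta+C\kappa h^{-1/2}E|Y_i|.$$

By (32), $E\|X_i\|^2\le\eta i$. Hence $E|k_i|\le C\sqrt i$ and $E|Y_i|\le\sqrt i$. Summing over $1\le i\le n$, we obtain

$$n\vartheta\le\frac C{\sqrt h}\Big(\kappa\sum_{i\le n}E|Y_i|+\sqrt n\Big)+\frac{E|Y_{n+1}|+1}{\kappa}. \tag{33}$$

With $\kappa=\sqrt{h/n}$, (33) gives

$$\max_{i\le n+1}E|Y_i|\ge c\vartheta\sqrt{hn}-1.$$

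With $\kappa$ fixed and $n\to\infty$, it gives $\limsup_i E|Y_i|\ge c\vartheta\sqrt h/\kappa$. Since $\vartheta\sqrt h\ge ce^{-15/\eta}$, we reach the following conclusion.

**Theorem 4 (Drift of the Sign Algorithm):** Consider the two-tap sign algorithm with logistic noise and $\tilde w_0=0$, and let $0<\eta\le1$.

1) For every $n\ge1$, there are a delay-line input satisfying AR and a unit vector $\theta$ such that

$$\max_{i\le n+1}\big[\operatorname{Var}(\theta\tilde w_i)/\mu\big]^{1/2}\ge ce^{-15/\eta}\sqrt n-1.$$

2) For every $\tau\ge5/\eta$, there is a delay-line input satisfying AR and AP, with excitation time $\tau$, such that

$$\limsup_{i\to\infty}E\|\tilde w_i\|^2\ge c\,\mu\,\tau\,e^{-30/\eta}.$$

Theorem 1 bounds the normalized variance by a constant, and Theorem 3 bounds the deviation of a two-tap filter by $C\mu$. For type E noise, neither the horizon in Theorem 1 nor the excitation time in Theorem 3 can therefore be extended to $\exp(C/\eta)$ with $C$ large.

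## VII. CONCLUDING REMARKS

For bounded monotone nonlinearities, the noise classes in AN, and small $\eta$, near-Gaussian errors require neither a long filter nor random regressors. They follow from energy conservation, applied to a smooth complex filter with the same moments. Theorem 1 establishes this for the transient, and Theorems 2 and 3 draw the consequences for performance. Theorem 4 shows that the exponentially small discrepancy between the two filters reflects a real effect.

The analysis does not cover unbounded nonlinearities such as the least-mean-fourth update, power-law noise, or regressors that depend on the noise. For Gaussian noise, we have not shown that the horizon $\exp(c/\sqrt\eta)$ or the accuracy $\eta^{1/4}$ is optimal.

## APPENDIX
## REDUCTION OF TYPE G NOISE TO CONDITION (4)

Let $r=\varepsilon=\eta^{1/4}$ and $\delta=e^{-1/r^2}$. With $\ell$ the logistic density, set

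$$p_\delta=(1-\delta)p+\delta\ell.$$

We check that $p_\delta$ satisfies (4) with a constant $K$ independent of $\eta$.

The first and third conditions hold for each component. They pass to the mixture because all components are even. The second condition holds for $\ell$ when $|z|\le1$.

For a Gaussian component $\varphi$ of variance $s^2$ and for $|z|\le r$,

$$|\varphi(t+z)|\le\varphi(t)\exp\big[(|t|r+r^2/2)/s^2\big].$$

Fix a large constant $C_1$. If $|t|\le C_1/r$, the right-hand side is at most $C\varphi(t)$. If $|t|>C_1/r$, it is at most $Ce^{-t^2/(4s^2)}\le C\delta\ell(t)$. This proves the second condition.

Sections II through V-A therefore apply to $p_\delta$. The lower bound on $g'$ over $[-1,1]$ used in Section V-A is uniform in $\eta$, because $p_\delta\ge p/2$.

The filters driven by $p$ and $p_\delta$ can be coupled so that they agree for $n$ steps with probability at least $1-n\delta$. Both remain within distance $n$ of $X_0$. Their means, their tail probabilities, and their centered test-function expectations thus differ negligibly.

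The two versions of $g$, $g'$, and $q$ differ uniformly by $O(\delta)$, and they are Lipschitz uniformly in $\delta$. Recursions (6) and (27) are nonexpansive in their states, so their solutions also differ negligibly. Hence Theorems 1 and 2 and the conclusion of Section V-A hold for $p$. Sections V-B and V-C were argued directly for both noise types.

## REFERENCES

[1] T. Y. Al-Naffouri and A. H. Sayed, "Transient analysis of adaptive filters with error nonlinearities," *IEEE Trans. Signal Processing*, vol. 51, pp. 653–663, 2003.

[2] E. Masry and F. Bullo, "Convergence analysis of the sign algorithm for adaptive filtering," *IEEE Trans. Inform. Theory*, vol. 41, pp. 489–495, 1995.

[3] D. L. Duttweiler, "Adaptive filter performance with nonlinearities in the correlation multiplier," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. 30, pp. 578–586, 1982.

[4] V. Mathews and S. Cho, "Improved convergence analysis of stochastic gradient adaptive filters using the sign algorithm," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. 35, pp. 450–454, 1987.

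[5] A. Gersho, "Adaptive filtering with binary reinforcement," *IEEE Trans. Inform. Theory*, vol. 30, pp. 191–199, 1984.

[6] A. H. Sayed and M. Rupp, "A time-domain feedback analysis of adaptive algorithms via the small gain theorem," *Proc. SPIE*, vol. 2563, pp. 458–469, 1995.

[7] J. A. Bucklew, T. G. Kurtz, and W. A. Sethares, "Weak convergence and local stability properties of fixed step size recursive algorithms," *IEEE Trans. Inform. Theory*, vol. 39, pp. 966–978, 1993.

[8] R. Sharma, W. Sethares, and J. Bucklew, "Asymptotic analysis of stochastic gradient-based adaptive filtering algorithms with general cost functions," *IEEE Trans. Signal Processing*, vol. 44, pp. 2186–2194, 1996.

[9] S. U. Haque, Z. Wang, Z. Zhang, and S. T. Maguluri, "How accurately can a Gaussian approximate stochastic approximation iterates?" arXiv:2602.13906, 2026.

[10] Y. Zhang and Q. Xie, "Steady-state convergence of stochastic approximation," arXiv:2609.14922, 2026.

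[11] E. Collins-Woodfin, C. Paquette, E. Paquette, and I. Seroussi, "Hitting the high-dimensional notes: An ODE for SGD learning dynamics on GLMs and multi-index models," *Inform. Inference*, vol. 13, 2024.

[12] A. Barbour, G. Brightwell, and M. Luczak, "Long-term concentration of measure and cut-off," arXiv:1902.00822, 2019.

[13] R. Alweiss, Y. P. Liu, and M. Sawhney, "Discrepancy minimization via a self-balancing walk," in *Proc. ACM Symp. Theory Comput.*, 2021; arXiv:2006.14009.

[14] L. L. Salcedo, "Representation of complex probabilities," *J. Math. Phys.*, vol. 38, pp. 1710–1722, 1997.

[15] D. Weingarten, "Complex probabilities on $\mathbb R^N$ as real probabilities on $\mathbb C^N$ and an application to path integrals," *Phys. Rev. Lett.*, vol. 89, 240201, 2002.

[16] S. Kerov, "Interlacing measures," in *Kirillov's Seminar on Representation Theory*. Providence, RI: Amer. Math. Soc., 1998, pp. 35–83.

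[17] J. Liu, C. Wang, Y. Yin, and Y. Yu, "Phase transitions via complex extensions of Markov chains," arXiv:2411.06857, 2024.

[18] S. Bobkov and M. Ledoux, "Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution," *Probab. Theory Related Fields*, vol. 107, pp. 383–400, 1997.

[19] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, vol. 1, pp. 19–42, 1973.
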